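# Monotone Ritz sums and the optimal step length for the modified block Newton iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Modified Block Newton Method* (MBNM) of Lösche, Schwetlick and Timmermann was designed to follow an invariant subspace of a symmetric matrix along a path. We ask how long a step it can take. Let the eigenvalues belonging to the subspace lie anywhere in the spectrum of $A$, at distance $\gamma>0$ from the others. We show that MBNM with exact solves, applied to a symmetric matrix $A+E$ and started at the invariant subspace of $A$, converges to the continued subspace whenever $\|E\|_F<\gamma/\sqrt2$. This number is the distance from $A$ to the nearest symmetric matrix for which the gap closes, and it cannot be enlarged for any $A$. The corresponding statement for the spectral norm is false.

The proof rests on a monotonicity law that holds at any distance from a solution. If the Ritz values of the current subspace are merged with those of its orthogonal complement then, for every $j$, a Newton step does not increase the sum of the $j$ smallest. It follows that the Ritz values converge from every start for which the Newton equations remain solvable. We also obtain a sharp a priori convergence criterion and an a posteriori test.

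*Keywords:* Symmetric eigenvalue problem; Block Newton method; Path following; Ritz values; Majorization

## 1. Introduction

We study how far from an invariant subspace the block Newton iteration of Lösche, Schwetlick and Timmermann [9] may be started. That iteration, called MBNM, comes from path following. There one has a family $A(s)$ of symmetric Jacobians, and the subspace found at one parameter value is the initial approximation at the next. The convergence theorem [9, Theorem 3.5] covers sufficiently short steps, but it does not give their length explicitly.

Let $A\in\mathbb R^{n,n}$ be symmetric with
$$Au_j=\lambda_ju_j,\qquad \lambda_1\le\dots\le\lambda_n,\qquad u_1,\dots,u_n\ \text{orthonormal}. \tag{1}$$
The target is $\mathscr S=\operatorname{span}\{u_j:j\in J\}$, where $J$ is an arbitrary set of $q$ indices, $1\le q<n$. We call $j\in\{1,\dots,n-1\}$ a *cut* if exactly one of $j$ and $j+1$ lies in $J$. The gap between the target eigenvalues and the others is
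$$\gamma=\min\{\gamma_j: j\text{ is a cut}\},\qquad \gamma_j:=\lambda_{j+1}-\lambda_j. \tag{2}$$
We say that $J$ is *separated* if $\gamma>0$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

A step along the path replaces $A$ by a symmetric matrix $A+E$. The new target is the invariant subspace of $A+E$ with the same index set. It ceases to be determined when the gap closes. At a cut with $\gamma_j=\gamma$, the perturbation $E=\frac\gamma2(u_ju_j^T-u_{j+1}u_{j+1}^T)$ closes the gap, and its Frobenius norm is $\gamma/\sqrt2$. One might expect an undamped Newton method to tolerate only a fraction of this distance. We prove that MBNM tolerates all of it. Started at $\mathscr S$, it converges to the new target whenever
$$\|E\|_F<\frac{\gamma}{\sqrt2}. \tag{3}$$
The bound does not depend on $n$, $q$, $\|A\|$, or the position of $J$ in the spectrum.

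The block results known to us are local. As a map on subspaces, MBNM is the Newton–Grassmann iteration studied by Absil, Sepulchre, Van Dooren and Mahony [1], see also [6,10]. Its local convergence is cubic, and its basins of attraction are examined experimentally in [1]. Stewart [14] and Demmel [5] give explicit conditions for iterations with a fixed normalization. These bound the residual by a fraction of a separation and stop short of (3).

For $q=1$, MBNM is the Rayleigh quotient iteration, and more is known. By the theory of Parlett and Kahan the residual norms decrease and the Rayleigh quotients converge, see [13, Chapter 4]. Batterson and Smillie [2] proved convergence to an eigenvector from almost every start. The smallest eigenvalue is found if the initial quotient lies below $(\lambda_1+\lambda_2)/2$, see Notay [12]. For interior eigenvalues there are localization criteria of Beattie and Fox [3], but the limit is in general hard to predict, see [7]. We have not found (3) in the literature even for $q=1$.

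The difficulty with an interior target is that its Ritz values approximate from neither side. We therefore also consider the Ritz values of the orthogonal complement, which the method never computes. The partial sums of the merged list do approximate from one side, and we show that no Newton step increases any of them. Majorization is a familiar tool for bounding the errors of Ritz values, see, e.g., [8]. Here it provides $n-1$ Lyapunov functions for the iteration, one for each gap.

Section 2 recalls the method and proves the monotonicity law. Section 3 derives the convergence results and ends with (3), in a form that also admits an inexact previous subspace. Section 4 contains examples which establish sharpness, and Section 5 collects some conclusions.

## 2. The Newton step and the Ritz sums

An iterate is a matrix $Z=[z_1,\dots,z_q]$ with
$$Z^TZ=I,\qquad M:=Z^TAZ=\operatorname{diag}(\mu_1,\dots,\mu_q),\qquad \mu_1\le\dots\le\mu_q .$$
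Its residuals are $r_i=Az_i-\mu_iz_i$. An initial subspace is brought into this form by the Rayleigh–Ritz procedure.

**Algorithm** (one step of MBNM [9]).

- S1: For $i=1,\dots,q$ solve
$$K_i\begin{bmatrix}\Delta z_i\\-\Delta m_i\end{bmatrix}=\begin{bmatrix}r_i\\0\end{bmatrix},\qquad K_i:=\begin{bmatrix}A-\mu_iI&Z\\Z^T&0\end{bmatrix}. \tag{4}$$
- S2: Put $\bar Z=Z-[\Delta z_1,\dots,\Delta z_q]$.
- S3: Let $Z^+$ consist of the orthonormal Ritz vectors of $A$ in $\operatorname{im}\bar Z$.

Quantities belonging to $Z^+$ carry the superscript $+$, and those of the $k$th iterate carry the index $k$. In this section the $K_i$ may be singular, and any solution of (4) is admitted.

Let $p=n-q$, and choose an orthonormal basis $Y=[y_1,\dots,y_p]$ of $(\operatorname{im}Z)^\perp$ such that
$$N:=Y^TAY=\operatorname{diag}(\nu_1,\dots,\nu_p),\qquad \nu_1\le\dots\le\nu_p .$$
We define
$$R:=Y^TAZ,\qquad \rho:=\|R\|_F,\qquad d:=\min_{i,l}|\mu_i-\nu_l| .$$
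Then $AZ-ZM=YR$, so $\rho$ is the norm of the block residual.

The second block of (4) says that $\Delta z_i=-Yx_i$ for some $x_i$. The component of the first block in $\operatorname{im}Z$ only determines $\Delta m_i$. The component in $\operatorname{im}Y$ reads, with $X=[x_1,\dots,x_q]$,
$$XM-NX=R. \tag{5}$$
In particular, all $K_i$ are nonsingular if and only if $d>0$. The new subspace and its orthogonal complement have the bases
$$\bar Z=Z+YX,\qquad \bar Y=Y-ZX^T .$$

We first observe that the step solves a block triangular eigenvalue problem exactly. Put
$$D:=ZMZ^T+YNY^T,\qquad B:=D+YRZ^T,$$
so that
$$A=B+ZR^TY^T=B+B^T-D. \tag{6}$$

**Lemma 2.1.** *If $X$ solves (5), then $B\bar Z=\bar ZM$ and $B^T\bar Y=\bar YN$.*

**Proof.** By (5) and its transpose,
$$B\bar Z=ZM+Y(NX+R)=ZM+YXM,$$
$$B^T\bar Y=YN+Z(R^T-MX^T)=YN-ZX^TN.\qquad\square$$

The next lemma is the usual quadratic remainder of Newton's method for a Riccati equation, cf. [5], written in orthonormal bases.

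**Lemma 2.2.** *If $X$ solves (5), then $\rho^+\le\rho$ and*
$$\|r_i\|^2\le(1+\|x_i\|^2)\,\bigl(\rho^2-(\rho^+)^2\bigr),\qquad i=1,\dots,q. \tag{7}$$
*If $d>0$, then*
$$\rho^+\le\frac{\rho^3}{d^2+\rho^2}. \tag{8}$$

**Proof.** Since $\bar Y^T\bar Z=0$, Lemma 2.1 and (6) give $\bar Y^TA\bar Z=-XR^TX$. Let
$$C=(I+X^TX)^{-1/2},\qquad T=XC=(I+XX^T)^{-1/2}X .$$
The bases $\bar ZC$ and $\bar Y(I+XX^T)^{-1/2}$ are orthonormal, so $\rho^+=\|TR^TT\|_F$. From $T^TT=I-C^2$ we get
$$(\rho^+)^2\le\|TR^T\|_F^2=\rho^2-\|RC\|_F^2 .$$
The $i$th column of $C^{-1}$ has squared norm $1+\|x_i\|^2$, so $R=(RC)C^{-1}$ yields (7). If $d>0$, then $\|X\|\le\rho/d$ by (5). Hence $\|T\|^2\le\rho^2/(d^2+\rho^2)$, which proves (8). $\square$

We shall use the interlacing theorem in the following form, see [4, Chapter III]. If a symmetric matrix $H$ has eigenvalues $h_1\le\dots\le h_n$, then its Ritz values $\kappa_1\le\dots\le\kappa_j$ on a $j$-dimensional subspace satisfy
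$$h_i\le\kappa_i\le h_{n-j+i}. \tag{9}$$
Summation gives Ky Fan's principle: $\operatorname{tr}\Pi H\ge h_1+\dots+h_j$ for every projector $\Pi$ of rank $j$. All projectors in this paper are orthogonal.

For $0\le m\le q$ and $0\le l\le p$ we define the *Ritz sums*
$$s(m,l):=\mu_1+\dots+\mu_m+\nu_1+\dots+\nu_l .$$
A projector is said to have *type $(m,l)$ for $Z$* if its range is the sum of an $m$-dimensional subspace of $\operatorname{im}Z$ and an $l$-dimensional subspace of $\operatorname{im}Y$. Ky Fan's principle, applied to $M$ and to $N$, shows that
$$s(m,l)=\min\{\operatorname{tr}\Pi A:\ \Pi\text{ has type }(m,l)\text{ for }Z\}. \tag{10}$$
Let $\theta_1\le\dots\le\theta_n$ be the merged list of the $\mu_i$ and the $\nu_l$. These are the eigenvalues of $D$. We put
$$s_j:=\theta_1+\dots+\theta_j=\min_{m+l=j}s(m,l),\qquad t_j:=\lambda_1+\dots+\lambda_j,\qquad e_j:=s_j-t_j .$$
By (10) and Ky Fan's principle, $e_j\ge0$. Moreover, $e_0=e_n=0$.

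We come to the monotonicity law. The trial subspaces in its proof are chosen as in Ky Fan's comparison of the eigenvalues of a matrix with those of its Hermitian part [4, Chapter III].

**Theorem 2.3.** *Let $A$ be symmetric, let $Z$ be any iterate for which (4) is solvable, and let $Z^+$ come from any solution. Then, for all $m$ and $l$,*
$$s^+(m,l)\le 2s(m,l)-s_{m+l}. \tag{11}$$
*In particular,*

*i) $s^+(m,l)\le s(m,l)$ whenever $s(m,l)=s_{m+l}$,*

*ii) $0\le e_j^+\le e_j$ for $j=1,\dots,n-1$.*

**Proof.** Let $\Pi_1$ project onto the span of the first $m$ columns of $\bar Z$. Let $\Pi_2$ project onto the span of the first $l$ columns of $\bar Y$. Then $\Pi=\Pi_1+\Pi_2$ has type $(m,l)$ for $Z^+$.

By Lemma 2.1, $\operatorname{im}\Pi_1$ is invariant under $B$, with eigenvalues $\mu_1,\dots,\mu_m$. Likewise, $\operatorname{im}\Pi_2$ is invariant under $B^T$, with eigenvalues $\nu_1,\dots,\nu_l$. Therefore
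$$\operatorname{tr}\Pi B=\operatorname{tr}\Pi_1B+\operatorname{tr}\Pi_2B^T=s(m,l).$$
Now (10), (6) and Ky Fan's principle for $D$ give
$$s^+(m,l)\le\operatorname{tr}\Pi A=2\operatorname{tr}\Pi B-\operatorname{tr}\Pi D\le2s(m,l)-s_{m+l}.$$
This proves (11) and i). For ii), choose $m+l=j$ with $s(m,l)=s_j$ and use $s_j^+\le s^+(m,l)$. $\square$

Part ii) says that $\theta^+$ majorizes $\theta$. Thus $\sum_jf(\theta_j)$ does not decrease for any convex function $f$. Since $\sum_j\theta_j^2=\|A\|_F^2-2\rho^2$, the classical monotonicity of the residual in the Rayleigh quotient iteration is the case $q=1$, $f(x)=x^2$. Part i) is stronger than ii), because it records which of the two subspaces each Ritz value comes from.

## 3. Convergence analysis

We begin with a statement that needs no target. We then give a criterion for convergence to $\mathscr S$ and verify it in three ways: from the angle, from computed quantities, and from the length of a step. The matrix $A$ is always symmetric, multiple eigenvalues are allowed, and the systems (4) are solved exactly.

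**Theorem 3.1.** *Let $Z^{(0)}$ be arbitrary, and suppose that (4) is solvable at every step. Then*
$$\sum_{k\ge0}\Bigl(\sum_{i=1}^q|\mu_i^{(k+1)}-\mu_i^{(k)}|+\sum_{l=1}^p|\nu_l^{(k+1)}-\nu_l^{(k)}|\Bigr)\le2\sum_{j=1}^{n-1}e_j^{(0)} . \tag{12}$$
*Hence all limits $\mu_i^\infty$ and $\nu_l^\infty$ exist. Each $\mu_i^\infty$ is an eigenvalue of $A$ or equals some $\nu_l^\infty$.*

**Proof.** Consider one step. Break ties in the list $\theta$ so that the $\mu_i$ and the $\nu_l$ each appear in the order of their indices. If the first $j$ entries are $\mu_1,\dots,\mu_m,\nu_1,\dots,\nu_l$, put $c_j=s(m,l)-s^+(m,l)$. Theorem 2.3 i) and $s^+(m,l)\ge s_j^+$ give
$$0\le c_j\le e_j-e_j^+,\qquad c_0=c_n=0 .$$
The Ritz value in position $j$ changes by $c_{j-1}-c_j$. The moduli of all changes therefore add up to at most $2\sum_j(e_j-e_j^+)$. Summing over the steps proves (12).

If $\mu_i^\infty$ differs from all $\nu_l^\infty$, then $x_i^{(k)}$ is bounded by (5). The sequence $\rho_k$ is nonincreasing and so converges. Hence $r_i^{(k)}\to0$ by (7), and $\mu_i^\infty$ is an eigenvalue. $\square$

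Now fix an index set $J$. We assign $\mu_1,\dots,\mu_q$ in order to the indices in $J$, and $\nu_1,\dots,\nu_p$ in order to the other indices. With $m_j:=|J\cap\{1,\dots,j\}|$, the *excess* at $j$ is
$$\varepsilon_j:=s(m_j,\,j-m_j)-t_j\ \ge\ e_j\ \ge\ 0 .$$
It is the sum of the signed errors of the Ritz values assigned to $\lambda_1,\dots,\lambda_j$. We show that an excess below half the gap persists, whatever happens at the other gaps.

**Lemma 3.2.** *The Ritz values assigned to indices $\le j$ are at most $\lambda_j+\varepsilon_j$. The others are at least $\lambda_{j+1}-\varepsilon_j$. If $\varepsilon_j<\gamma_j/2$ and (4) is solvable, then $\varepsilon_j^+\le\varepsilon_j$.*

**Proof.** Let $\mathscr X$ be the span of $z_1,\dots,z_{m_j},y_1,\dots,y_{j-m_j}$. The Ritz values $\kappa_1\le\dots\le\kappa_j$ of $A$ on $\mathscr X$ have the sum $t_j+\varepsilon_j$, and $\kappa_i\ge\lambda_i$ by (9). Thus $\kappa_j\le\lambda_j+\varepsilon_j$. This bounds the Rayleigh quotient of each spanning vector.

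The trace of $A$ on $\mathscr X^\perp$ is $\lambda_{j+1}+\dots+\lambda_n-\varepsilon_j$. The upper bounds in (9) show in the same way that all Rayleigh quotients on $\mathscr X^\perp$ are at least $\lambda_{j+1}-\varepsilon_j$.

If $\varepsilon_j<\gamma_j/2$, the first group lies below the second. Hence $s(m_j,j-m_j)=s_j$, and Theorem 2.3 i) applies. $\square$

Let $U_1$ have the columns $u_j$, $j\notin J$. As in [9], $\varphi$ denotes the largest angle between $\operatorname{im}Z$ and $\mathscr S$, so that $\sin\varphi=\|U_1^TZ\|$.

**Theorem 3.3.** *Suppose that*
$$\varepsilon_j^{(0)}<\frac{\gamma_j}{2}\qquad\text{for every cut } j, \tag{13}$$
*and let $d_*$ be the minimum of $\gamma_j-2\varepsilon_j^{(0)}$ over the cuts. Then $J$ is separated, and*

*i) all systems (4) are nonsingular, with $d_k\ge d_*$ for all $k$,*

*ii) $\varepsilon_j^{(k)}$ is nonincreasing in $k$ for every cut $j$,*

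*iii) $\operatorname{im}Z^{(k)}$ converges to $\mathscr S$, and for all $k\ge0$,*
$$\sin\varphi_k\le\frac{2\rho_k}{\gamma},\qquad \rho_{k+1}\le\frac{\rho_k^3}{d_*^2+\rho_k^2}. \tag{14}$$

**Proof.** The excesses are nonnegative, so (13) implies $\gamma>0$.

Assume that $\varepsilon_j^{(k)}\le\varepsilon_j^{(0)}$ at all cuts. An index in $J$ and an index outside $J$ always lie on different sides of some cut $j$. By Lemma 3.2, the two Ritz values assigned to them differ by at least $\gamma_j-2\varepsilon_j^{(k)}\ge d_*$. Thus $d_k\ge d_*$ and the step is defined. Lemma 3.2 then gives $\varepsilon_j^{(k+1)}\le\varepsilon_j^{(k)}$ at all cuts. Induction proves i) and ii).

The second bound in (14) follows from (8). It implies $\rho_{k+1}\le\kappa\rho_k$ with $\kappa=\rho_0^2/(d_*^2+\rho_0^2)<1$, so $\rho_k\to0$.

The same argument with a separating cut shows that $|\lambda_h-\mu_i^{(k)}|\ge\gamma/2$ for all $h\notin J$ and all $i$. Since $u_h^Tr_i=(\lambda_h-\mu_i)u_h^Tz_i$, we obtain $\|U_1^TZ^{(k)}\|_F\le2\rho_k/\gamma$. $\square$

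For $J=\{1\}$, condition (13) is the known condition $\mu_1<(\lambda_1+\lambda_2)/2$. For an arbitrary target it gives an explicit value for the radius in [9, Theorem 3.5].

**Corollary 3.4.** *Condition (13) holds if*
$$\|U_1^TZ^{(0)}\|_F^2<\frac{\gamma}{2(\lambda_n-\lambda_1)},$$
*and hence if $\sin^2\varphi_0<\gamma/(2q(\lambda_n-\lambda_1))$.*

**Proof.** Write $Z=Z^{(0)}$ and $P=ZZ^T$. Put $v_i=Pu_i$ for $i\in J$ and $v_i=(I-P)u_i$ otherwise. The numbers $w_i=\|u_i-v_i\|^2$ have the sum $2\|U_1^TZ\|_F^2$.

Choose a projector $\Pi$ of type $(m_j,j-m_j)$ whose range contains $v_1,\dots,v_j$, and put $\pi_i=u_i^T\Pi u_i$. Then $1-\pi_i\le w_i$ for $i\le j$, and $\sum_{i>j}\pi_i=\sum_{i\le j}(1-\pi_i)$. By (10),
$$\varepsilon_j\le\sum_{i>j}\lambda_i\pi_i-\sum_{i\le j}\lambda_i(1-\pi_i)\le(\lambda_n-\lambda_1)\sum_{i\le j}w_i .$$
The signed errors of all $n$ Ritz values add up to zero. Hence $\varepsilon_j$ is also the excess at $n-j$ for the matrix $-A$ and the same target. This gives the same bound with $\sum_{i>j}w_i$. One of the two sums is at most $\|U_1^TZ\|_F^2$. $\square$

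The remaining two applications use a standard trace identity. For symmetric $H$ we write $|H|=(H^2)^{1/2}$.

**Lemma 3.5.** *Let $H$ be symmetric with eigenvalues $h_1\le\dots\le h_n$, and let $a\in[h_j,h_{j+1}]$. Let $\Pi_*$ project onto the first $j$ vectors of a corresponding orthonormal eigenbasis. For every projector $\Pi$, of any rank, the matrix $G=\Pi-\Pi_*$ satisfies*
$$\operatorname{tr}\bigl((H-aI)G\bigr)=\operatorname{tr}\bigl(|H-aI|\,G^2\bigr).$$

**Proof.** We have $G^2=\Pi+\Pi_*-\Pi\Pi_*-\Pi_*\Pi$. In the eigenbasis this gives $(G^2)_{ii}=-G_{ii}$ for $i\le j$ and $(G^2)_{ii}=G_{ii}$ for $i>j$. $\square$

The lack of a computable test for the initial approximation is pointed out in [9, Section 4]. The following test uses only the data of the systems (4). Its error estimate is a quadratic residual bound of the kind studied by Mathias [11].

**Theorem 3.6.** *At some iterate let the $K_i$ be nonsingular, and put $\omega:=\sum_{i=1}^q\|r_i\|\,\|\Delta z_i\|$. Then $e_j\le\omega$ and $|\theta_j-\lambda_j|\le\omega$ for all $j$. If*
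$$2\omega<d, \tag{15}$$
*then (13) holds at this iterate for the set $J$ of positions of the $\mu_i$ in the list $\theta$. Hence MBNM converges to the invariant subspace belonging to $J$. Each of the conditions $2\omega\max_i\|K_i^{-1}\|<1$ and $\rho<d/\sqrt2$ implies (15).*

**Proof.** Let $1\le j<n$. We apply Lemma 3.5 to $H=D$, with the eigenbasis formed by the $z_i$ and $y_l$, and with $\Pi$ the projector onto $u_1,\dots,u_j$. Then $\operatorname{tr}G=0$ and $e_j=-\operatorname{tr}AG$. With $g_{li}=y_l^TGz_i$ we obtain
$$\operatorname{tr}DG=\operatorname{tr}\bigl(|D-aI|G^2\bigr)\ge\sum_{i,l}\bigl(|\mu_i-a|+|\nu_l-a|\bigr)g_{li}^2\ge\sum_{i,l}|\mu_i-\nu_l|\,g_{li}^2 .$$
Moreover, $\operatorname{tr}((A-D)G)=2\sum_{i,l}R_{li}g_{li}$. Therefore, by (5) and the Cauchy–Schwarz inequality,
$$e_j\le\sum_{i,l}\bigl(2|R_{li}g_{li}|-|\mu_i-\nu_l|g_{li}^2\bigr)\le\sum_{i,l}\frac{R_{li}^2}{|\mu_i-\nu_l|}=\sum_{i,l}|R_{li}X_{li}|\le\omega .$$

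We have $\theta_j-\lambda_j=e_j-e_{j-1}$ with both terms in $[0,\omega]$, so $|\theta_j-\lambda_j|\le\omega$. For the stated set $J$ we have $\varepsilon_j=e_j$, and at every cut
$$\gamma_j-2e_j=(\theta_{j+1}-\theta_j)-e_{j-1}-e_{j+1}\ge d-2\omega .$$
Thus (15) implies (13).

Finally, $\omega\le\rho^2/d$ by (5), and
$$K_i\begin{bmatrix}y_l\\-Z^TAy_l\end{bmatrix}=\begin{bmatrix}(\nu_l-\mu_i)y_l\\0\end{bmatrix}$$
shows that $d\ge1/\max_i\|K_i^{-1}\|$. $\square$

Conversely, suppose that the iterates converge to an invariant subspace with gap $\gamma>0$. Then $d_k\to\gamma$ and $\omega_k\to0$, so (15) holds from some step on.

We turn to a step along the path. A hat marks quantities that belong to $\hat A=A+E$ and to the same subspace $\operatorname{im}Z$.

**Lemma 3.7.** *Let $E$ be symmetric, let $\varepsilon_j<\gamma_j/2$, and suppose that*
$$\|E\|_F<\beta_j:=\frac{\gamma_j-2\varepsilon_j}{\sqrt2\,\bigl(1+2\sqrt{\varepsilon_j/\gamma_j}\,\bigr)} . \tag{16}$$
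*Then $\hat\varepsilon_j<\hat\gamma_j/2$.*

**Proof.** We use four projectors. Let $\Pi$ attain the minimum (10) for $A$ and the type $(m_j,j-m_j)$. Let $\Pi_*$ project onto $u_1,\dots,u_j$. Let $\Pi_-$ and $\Pi_+$ project onto the first $j-1$ and the first $j+1$ vectors of an ordered orthonormal eigenbasis of $\hat A$. With $F=\frac12(\Pi_-+\Pi_+)$ we have
$$\operatorname{tr}\hat AF=\tfrac12(\hat t_{j-1}+\hat t_{j+1})=\hat t_j+\tfrac12\hat\gamma_j .$$
On the other hand, (10) gives $\operatorname{tr}\hat A\Pi\ge\hat t_j+\hat\varepsilon_j$. So it suffices to prove
$$\operatorname{tr}\bigl(\hat A(F-\Pi)\bigr)>0. \tag{17}$$

Let $a=\frac12(\lambda_j+\lambda_{j+1})$. On symmetric matrices define the Euclidean norm
$$\|G\|_a^2:=\frac{2}{\gamma_j}\operatorname{tr}\bigl(|A-aI|\,G^2\bigr)\ \ge\ \|G\|_F^2 ,$$
and put $\xi=\|F-\Pi_*\|_a$ and $\eta=\|\Pi-\Pi_*\|_a$. Lemma 3.5 gives $\eta^2=2\varepsilon_j/\gamma_j$.

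The matrix $\Pi_+-\Pi_-$ is a projector of rank two. Every unit vector $v$ in its range satisfies $Fv=v/2$, and hence $\|(F-\Pi_*)v\|=\|(\frac12I-\Pi_*)v\|=\frac12$. It follows that
$$\xi^2\ge\tfrac12,\qquad \bigl\|\tfrac12(\Pi_+-\Pi_-)\bigr\|_a^2\ge\tfrac12 .$$

Since $\operatorname{tr}(F-\Pi)=0$, Lemma 3.5 and the parallelogram law yield
$$\begin{aligned}
\frac{2}{\gamma_j}\operatorname{tr}\bigl(A(F-\Pi)\bigr)&=\tfrac12\|\Pi_--\Pi_*\|_a^2+\tfrac12\|\Pi_+-\Pi_*\|_a^2-\eta^2\\
&=\xi^2+\bigl\|\tfrac12(\Pi_+-\Pi_-)\bigr\|_a^2-\eta^2\ \ge\ \xi^2+\tfrac12-\eta^2 .
\end{aligned}$$
The quotient
$$\frac{\xi^2+\frac12-\eta^2}{\xi+\eta}=\xi-\eta+\frac1{2(\xi+\eta)}$$
is nondecreasing in $\xi$ for $\xi\ge1/\sqrt2$. At $\xi=1/\sqrt2$ it equals $\sqrt2(1-\eta^2)/(1+\sqrt2\eta)=2\beta_j/\gamma_j$. Consequently,
$$\operatorname{tr}\bigl(A(F-\Pi)\bigr)\ge\beta_j(\xi+\eta)\ge\beta_j\|F-\Pi\|_F . \tag{18}$$
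Here $F\ne\Pi$, because $F$ has the eigenvalue $\frac12$. Now (17) follows from (16), (18) and $|\operatorname{tr}(E(F-\Pi))|\le\|E\|_F\|F-\Pi\|_F$. $\square$

The lemma applies to $tE$ for every $t\in[0,1]$, and its conclusion forces $\hat\gamma_j>0$. If $\operatorname{im}Z=\mathscr S$, then all excesses vanish and $\beta_j=\gamma_j/\sqrt2$. Together with Theorem 3.3, this proves the step length theorem.

**Theorem 3.8.** *Let $A$ and $E$ be symmetric, and let $J$ be separated for $A$ with gap $\gamma$. Assume that*
$$\operatorname{im}Z^{(0)}=\mathscr S\quad\text{and}\quad\|E\|_F<\gamma/\sqrt2 .$$
*More generally, it suffices that the excesses of $\operatorname{im}Z^{(0)}$ with respect to $A$ satisfy (13) and (16) at every cut. Then*

*i) $J$ is separated for $A+tE$ for all $t\in[0,1]$,*

*ii) MBNM for $A+E$, started from $\operatorname{im}Z^{(0)}$, meets only nonsingular systems,*

*iii) the iterates converge to the invariant subspace of $A+E$ belonging to $J$, and the cubic estimate (14) holds with the quantities of $A+E$.*

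The target described in [9] for path following consists of the lowest eigenvalues, that is, $J=\{1,\dots,q\}$. The only cut is then $q$, and $F-\Pi$ has rank at most $2q+1$. Hence
$$|\operatorname{tr}(E(F-\Pi))|\le\sqrt{2q+1}\,\|E\|\,\|F-\Pi\|_F .$$
For this target, Theorem 3.8 therefore also holds with $\|E\|_F$ replaced by $\sqrt{2q+1}\,\|E\|$.

## 4. Examples

The first two examples show that the constants in (13) and (3) are optimal for every matrix and every separated target. The other two rule out stronger statements that suggest themselves. All four can be checked by hand.

**Problem 1** (*Rotation in one plane*). Let $J$ be separated and let $j$ be a cut. Obtain $\operatorname{im}Z$ by rotating $\mathscr S$ through an angle $\vartheta\in(0,\pi/2)$ in the plane of $u_j$ and $u_{j+1}$. Two Ritz values become
$$\lambda_j+\gamma_j\sin^2\vartheta\qquad\text{and}\qquad\lambda_{j+1}-\gamma_j\sin^2\vartheta ,$$
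and the others are exact. Thus $\varepsilon_j=\gamma_j\sin^2\vartheta$, and all other excesses vanish.

For $\vartheta=\pi/4$, that is, for $\varepsilon_j=\gamma_j/2$, equation (5) has no solution. For the other angles the step stays in this plane and has the well-known form $\tan\vartheta^+=-\tan^3\vartheta$. Hence, for $\varepsilon_j>\gamma_j/2$, the iterates converge to the subspace in which $u_j$ and $u_{j+1}$ are exchanged. The bound (13) cannot be relaxed at any cut.

**Problem 2** (*Avoided crossing*). Let $j$ be a cut with $\gamma_j=\gamma>0$. For $0<h<1/2$ put
$$E=\frac\gamma2\Bigl[(1+h)(u_ju_j^T-u_{j+1}u_{j+1}^T)+h(u_ju_{j+1}^T+u_{j+1}u_j^T)\Bigr].$$
Only two eigenvalues of $A+tE$ move, namely
$$\frac{\lambda_j+\lambda_{j+1}}2\pm\frac\gamma2\sqrt{(1-t-th)^2+t^2h^2}.$$
For $0\le t\le1$ they are distinct and stay in $[\lambda_j,\lambda_{j+1}]$. So $J$ remains separated along the whole segment.

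At $t=1$, however, $u_j$ is closer to the eigenvector of the larger of the two. By Problem 1, applied to $A+E$, the iteration started at $\mathscr S$ converges to a wrong subspace. Since $\|E\|_F\to\gamma/\sqrt2$ as $h\to0$, the radius in (3) cannot be enlarged, even among steps along which the gap stays open.

**Problem 3** (*Single Ritz values*). Let $\mathbf e^i$ denote the coordinate vectors, and let
$$A=\begin{bmatrix}-2&0&-3\\0&0&-1\\-3&-1&1\end{bmatrix},\qquad Z=[\mathbf e^1,\mathbf e^2],\qquad Y=\mathbf e^3 .$$
Then $X=[1,\,1]$, and one step has the following effect.

| | $\mu_1$ | $\mu_2$ | $\nu_1$ | $s_2$ |
|---|---|---|---|---|
| before | $-2$ | $0$ | $1$ | $-2$ |
| after | $(-5-\sqrt{31})/3$ | $(-5+\sqrt{31})/3$ | $7/3$ | $-10/3$ |

Both $s_1=\mu_1$ and $s_2$ decrease, while $\mu_2$ moves away from $\lambda_2\le0$. The errors of individual Ritz values are therefore not monotone.

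**Problem 4** (*Spectral norm*). For $0<h<1$ let
$$A_h=\begin{bmatrix}-3&2&0&0\\2&h^2&h&0\\0&h&-h^2&2\\0&0&2&3\end{bmatrix},\qquad Z=[\mathbf e^1,\mathbf e^3].$$
Reversing the coordinates and changing alternate signs turns $A_h$ into $-A_h$. Hence the midpoint of the gap $(\lambda_2,\lambda_3)$ is $0$. The Ritz values of $Z$ are $-3$ and $-h^2$, and those of the complement are $h^2$ and $3$. For $J=\{1,2\}$, all of them lie on the correct side of the midpoint.

The Newton step gives the columns
$$\mathbf e^1-\frac{2}{3+h^2}\,\mathbf e^2,\qquad \mathbf e^3-\frac1{2h}\,\mathbf e^2-\frac{2}{3+h^2}\,\mathbf e^4 .$$
As $h\to0$, their span tends to $\operatorname{span}\{\mathbf e^1,\mathbf e^2\}$. The limit matrix $A_0$ has the eigenvalues $-4,-1,1,4$, and this span is its invariant subspace for the index set $\{1,3\}$. For small $h$, the first iterate therefore satisfies (13) for $\{1,3\}$, and MBNM converges to that subspace. So (13) cannot be replaced by the requirement that each Ritz value lie on the correct side of the midpoint.

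Fix such an $h$. Put $\Sigma=\operatorname{diag}(-1,1,-1,1)$, $A=L\Sigma$ with $L>0$, and $E=A_h-A$. For $J=\{1,2\}$ we have $\mathscr S=\operatorname{im}Z$ and $\gamma=2L$. Moreover,
$$E^2=L^2I-2L\operatorname{diag}(3,h^2,h^2,3)+A_h^2 .$$
Thus $\|E\|<L=\gamma/2$ for large $L$. By Weyl's inequality, $\gamma/2$ is the distance in the spectral norm to the nearest symmetric matrix with a closed gap. The step is shorter than this distance, and yet MBNM finds a wrong subspace.

## 5. Conclusions

For symmetric matrices and exact solves, the results can be summed up as follows.

1. MBNM never increases a partial sum of the merged Ritz values. As long as the Newton equations are solvable, the Ritz values converge and have finite total variation.

2. A separated target, wherever it lies in the spectrum, is reached if the excess at each cut is less than half of the gap there. The factor one half is optimal for every matrix. The test (15) certifies this condition from the bordered systems of a single step.

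3. In path following from an exact subspace, every step that is shorter in the Frobenius norm than the distance to a closed gap is safe. No larger ball has this property.

Some matters remain outside these results. Theorem 3.1 concerns the Ritz values and does not assert that the subspaces converge from an arbitrary start. Problem 4 shows that the bound $\gamma/2$ fails in the spectral norm, but we have not determined the best constant for that norm. Finally, the monotonicity proof uses exact solutions of (4), so truncated iterative solves would need a separate analysis.

## References

[1] P.-A. Absil, R. Sepulchre, P. Van Dooren, R. Mahony, Cubically convergent iterations for invariant subspace computation, SIAM J. Matrix Anal. Appl. 26 (2004) 70–96.

[2] S. Batterson, J. Smillie, The dynamics of Rayleigh quotient iteration, SIAM J. Numer. Anal. 26 (1989) 624–636.

[3] C. Beattie, D.W. Fox, Localization criteria and containment for Rayleigh quotient iteration, SIAM J. Matrix Anal. Appl. 10 (1989) 80–93.

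[4] R. Bhatia, Matrix Analysis, Springer, New York, 1997.

[5] J.W. Demmel, Three methods for refining estimates of invariant subspaces, Computing 38 (1987) 43–57.

[6] A. Edelman, T.A. Arias, S.T. Smith, The geometry of algorithms with orthogonality constraints, SIAM J. Matrix Anal. Appl. 20 (1998) 303–353.

[7] N. Friess, A.D. Gilbert, R. Scheichl, A complex-projected Rayleigh quotient iteration for targeting interior eigenvalues, SIAM J. Matrix Anal. Appl. 46 (2025) 626–647.

[8] A.V. Knyazev, M.E. Argentati, Rayleigh–Ritz majorization error bounds with applications to FEM, SIAM J. Matrix Anal. Appl. 31 (2010) 1521–1537.

[9] R. Lösche, H. Schwetlick, G. Timmermann, A modified block Newton iteration for approximating an invariant subspace of a symmetric matrix, Linear Algebra Appl. 275–276 (1998) 381–400.

[10] E. Lundström, L. Eldén, Adaptive eigenvalue computations using Newton's method on the Grassmann manifold, SIAM J. Matrix Anal. Appl. 23 (2002) 819–839.

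[11] R. Mathias, Quadratic residual bounds for the Hermitian eigenvalue problem, SIAM J. Matrix Anal. Appl. 19 (1998) 541–550.

[12] Y. Notay, Convergence analysis of inexact Rayleigh quotient iteration, SIAM J. Matrix Anal. Appl. 24 (2003) 627–644.

[13] B.N. Parlett, The Symmetric Eigenvalue Problem, SIAM, Philadelphia, PA, 1998.

[14] G.W. Stewart, Error and perturbation bounds for subspaces associated with certain eigenvalue problems, SIAM Review 15 (1973) 727–764.
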